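\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\var}{\mathrm{Var}}

\begin{document}
\title{A nonlinear Entropy Power Inequality\\ for totally positive pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two real variables with a log-supermodular joint density, we prove a sharp Entropy Power Inequality, without conditioning, for every increasing function of the pair for which the terms are finite. We also show that the joint law is a mixture of laws on increasing curves, where the curve reveals at most half a bit about each variable. Examples with normal marginals show that both results fail under stochastic monotonicity, and that under Johnson's score condition his conditional inequality is the best bound in terms of marginal and joint entropies.
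\end{abstract}

Write $H$ for differential entropy, in nats, and $N(X)=e^{2H(X)}/(2\pi e)$ for entropy power. The inequality of Shannon \cite{shannon} and Stam \cite{stam} reads:

\begin{theorem}\label{thm:epi}
If $X$ and $Y$ are independent and the entropies exist, then
$$N(X+Y)\ge N(X)+N(Y).$$
\end{theorem}

Takano \cite{takano} extended this to certain weakly dependent pairs. Johnson \cite{johnson} obtained the conditional form
\begin{equation}\label{eq:cepi}
N(X+Y)\ge N(X|Y)+N(Y|X),
\end{equation}
for which the following hypothesis on the scores $\rho_X=p_X'/p_X$ suffices.

\begin{condition}\label{cond:score}
$\E\rho_{X'}(X')\rho_{Y'}(Y')\ge0$ whenever $X',Y'$ are formed by adding independent normals to $X,Y$.
\end{condition}

Rioul \cite{rioul1} unified these two approaches. Madiman, Melbourne and Roberto \cite{mmr} proved (\ref{eq:cepi}), for any number of vector summands, when the joint density is log-supermodular. For a real pair this is total positivity of order two:

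\begin{condition}\label{cond:tp}
$(X,Y)$ has a density $p$ with $p(x,y)p(x',y')\ge p(x,y')p(x',y)$ whenever $x\le x'$ and $y\le y'$.
\end{condition}

These results rest on normal perturbation and concern only sums. Condition \ref{cond:tp}, however, survives any increasing change of either variable, and we look for an inequality with the same invariance. We prove (Theorem \ref{thm:main}) that Condition \ref{cond:tp} implies
\begin{equation}\label{eq:main}
N(F(X,Y))\ \ge\ e^{2\E\log F_x(X,Y)}N(X)+e^{2\E\log F_y(X,Y)}N(Y)
\end{equation}
for every increasing $F$ for which the entropies and expectations are finite. The case $F=x+y$ removes the conditioning from (\ref{eq:cepi}). Theorem \ref{thm:curves} gives the dual statement, a decomposition of the joint law into increasing curves. For independent variables such a decomposition is implicit in Rioul's transport proof \cite{rioul2} of Theorem \ref{thm:epi}, where the curves are the images of parallel lines in a Gaussian plane. We finish by determining what remains true under other forms of positive dependence.

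Our method is to find the worst $F$ and use it as a coordinate. Total positivity then becomes a differential inequality for a single function, and this makes the optimal value convex in the weight given to $X$. To avoid boundary terms we first treat a periodic problem.

Throughout, \emph{increasing} means non-decreasing in each variable. Subscripts denote partial derivatives. For an increasing function they exist almost everywhere, and are the absolutely continuous parts of the distributional derivatives. We take $0<a<1$, $b=1-a$ and $h(a)=-a\log a-b\log b$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We say that $Y$ is \emph{stochastically increasing} in $X$ if $\mathbb{P}(Y>y|X=x)$ is increasing in $x$. Condition \ref{cond:tp} implies this \cite{lehmann}, and is preserved by convolution in either variable with a log-concave density \cite{karlin}.

Call a smooth positive function $p$ on $\R^2$ a \emph{periodic kernel} if it satisfies the inequality of Condition \ref{cond:tp}, its first and second derivatives are bounded in modulus by a multiple of $p$, and
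$$p(x+1,y+1)=p(x,y),\qquad \int p(x,y)\,dy=\int p(x,y)\,dx=1.$$
It is a probability density on the cylinder $\cC=\R^2/\Z(1,1)$. Let $\cA$ be the convex set of increasing $\tau:\R^2\to\R$ with $\tau(x+1,y+1)=\tau(x,y)+1$, and put
$$L_a(\tau)=\int_{\cC}p\,(a\log\tau_x+b\log\tau_y),\qquad \Lambda(a)=\sup_{\tau\in\cA}L_a(\tau).$$
Abrams and Kenyon \cite{abrams} study a functional of this kind on planar networks, together with the analogue of the conjugate function $\sigma$ below.

\begin{lemma}\label{lem:opt}
For a periodic kernel, $-\log2\le\Lambda(a)\le0$, and the supremum is attained by a smooth $\tau$ with $\tau_x,\tau_y>0$. There is a smooth $\sigma$ with
\begin{equation}\label{eq:conj}
\sigma_y=ap/\tau_x,\qquad \sigma_x=-bp/\tau_y,
\end{equation}
such that $(\tau,\sigma)$ is a diffeomorphism from $\cC$ onto $(\R/\Z)\times(0,1)$ carrying $p\,dx\,dy$ to $d\tau\,d\sigma$.
\end{lemma}

\begin{proof}
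\emph{Bounds.} Let $Q(x,u)$ be the $u$-quantile of $p(x,\cdot)$. It is increasing in $x$, and $Q(x+1,u)=Q(x,u)+1$. For $\tau\in\cA$ the function $x\mapsto\tau(x,Q(x,u))$ therefore rises by $1$ over a period, with derivative at least $\tau_x$. Integrating over $u$, and arguing likewise for $y$,
\begin{equation}\label{eq:l1}
\int_{\cC}p\tau_x\le1,\qquad\int_{\cC}p\tau_y\le1 .
\end{equation}
Jensen's inequality gives $\Lambda\le0$, and $\tau=(x+y)/2$ gives $\Lambda\ge-\log2$.

\emph{Existence.} For a constant $K$ and all $|z|\le1$,
\begin{equation}\label{eq:second}
|p(\cdot+z)+p(\cdot-z)-2p|\le K|z|^2p .
\end{equation}
Let $\eta_\epsilon$ be a radial mollifier of radius $\epsilon$, so that $|p*\eta_\epsilon-p|\le K\epsilon^2p$. Take a maximizing sequence $\tau^n$ with $\tau^n(0,0)=0$. These functions are increasing and locally uniformly bounded, so we may assume that they converge in $L^1_{\rm loc}$ to some $\tau\in\cA$. By (\ref{eq:l1}), $\log\tau^n_x$ and $\log\tau^n_y$ are bounded in $L^1(p)$, so Jensen's inequality gives $L_a(\tau^n*\eta_\epsilon)\ge L_a(\tau^n)-O(\epsilon^2)$ uniformly in $n$.

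The bound (\ref{eq:l1}) also makes the positive parts of the logarithms uniformly integrable over $\cA$. Hence $L_a$ is upper semicontinuous under almost everywhere convergence of gradients. Letting $n\to\infty$ and then $\epsilon\to0$ gives $L_a(\tau)=\Lambda(a)$.

\emph{A Sobolev estimate.} Put $U=\log\tau_x$ and $V=\log\tau_y$. Compare $\tau$ with the average of its translates by $z$ and $-z$. Since
$$\log\frac{e^s+e^t}2=\frac{s+t}2+\log\cosh\frac{s-t}2,$$
maximality and (\ref{eq:second}) give
$$\int_{\cC}p\log\cosh\frac{U(\cdot+z)-U(\cdot-z)}2=O(|z|^2).$$
Split the difference quotient of $U$ according to whether the difference exceeds $1$ in modulus. One part is bounded in $L^2_{\rm loc}$ and the other tends to zero in $L^1_{\rm loc}$. Thus $U\in W^{1,2}_{\rm loc}$, and likewise $V$. In the plane, Trudinger's inequality \cite[Chapter 7]{gt} now shows that $e^{\pm U}$ and $e^{\pm V}$ lie in $L^r_{\rm loc}$ for every finite $r$.

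\emph{The Euler equation.} Let $j=(ape^{-U},bpe^{-V})$. Differentiating $L_a((1-s)\tau+s\theta)$ at $s=0$, by monotone convergence,
\begin{equation}\label{eq:first}
\int_{\cC}j\cdot\nabla\theta\le1\qquad\text{for all }\theta\in\cA .
\end{equation}
Write the distributional gradient of $\tau$ as $\nabla\tau+\mu$, where $\mu$ is a pair of non-negative singular measures. By $s\ge1+\log s$ and Jensen's inequality,
\begin{equation}\label{eq:near}
\int_{\cC}j\cdot\big((\nabla\tau)*\eta_\epsilon\big)\ge1+\int_{\cC}(p*\eta_\epsilon-p)(aU+bV)\ge1-O(\epsilon^2).
\end{equation}
If $f>0$ and $1/f\in L^2_{\rm loc}$, then on any compact set $f*\eta_\epsilon\ge1/(f^{-1}*\eta_\epsilon)\ge c\epsilon$ for some $c>0$. This applies to the components of $j$ and of $\nabla\tau$.

Take $\theta=\tau*\eta_\epsilon$ in (\ref{eq:first}) and subtract (\ref{eq:near}). We get $\int(j*\eta_\epsilon)\cdot d\mu=O(\epsilon^2)$, so $\mu=0$. Next, for $\zeta\in C_c^\infty(\cC)$ there is $c>0$ with $\tau*\eta_\epsilon\pm c\epsilon\zeta\in\cA$ for all small $\epsilon$. The same subtraction gives $|\int j\cdot\nabla\zeta|=O(\epsilon)$, so ${\rm div}\,j=0$.

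\emph{Smoothness.} Put $\ell=\log p$, $\omega=e^{V-U}$ and $f=a\omega\ell_x+b\ell_y$. The equations $(e^U)_y=(e^V)_x$ and ${\rm div}\,j=0$ become $U_y=\omega V_x$ and $a\omega U_x+bV_y=f$. Hence, weakly,
\begin{equation}\label{eq:ell}
(a\omega U_x-f)_x+(bU_y/\omega)_y=0,\qquad (a\omega V_x)_x+((bV_y-f)/\omega)_y=0,
\end{equation}
where all four bracketed expressions lie in $L^2_{\rm loc}$.

About any point choose a disc on whose boundary the traces of $U,V$ are bounded; almost every radius will do. Let $w$ be one of $(\pm U-t)_+$, $(\pm V-t)_+$ on this disc, with $t$ so large that $w$ has zero trace. The function $g=1+1/(a\omega)+\omega/b+|f|(1+1/\omega)$ lies in every $L^r$ there, $r<\infty$. Testing (\ref{eq:ell}) against $w$ gives $\int|\nabla w|^2/g\le\int g|\nabla w|$. By the Cauchy--Schwarz and H\"older inequalities,
$$\int|\nabla w|\le\int g|\nabla w|\le\int_{w>0}g^3\le K'|\{w>0\}|^{3/4}.$$
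Sobolev's inequality $\|w\|_2\le\|\nabla w\|_1$ shows that $M(t)=\int w$ satisfies $M\le K'(-M')^{5/4}$. So $M$ vanishes at a finite $t$.

Thus $U,V$ are locally bounded, and the equations (\ref{eq:ell}) are locally uniformly elliptic. The De Giorgi--Nash theorem makes $U,V$, and hence the coefficients, H\"older continuous. Repeated use of the Schauder estimates makes them smooth \cite[Chapters 6 and 8]{gt}.

\emph{The conjugate function.} As ${\rm div}\,j=0$, (\ref{eq:conj}) has a solution on $\R^2$, strictly decreasing in $x$ and strictly increasing in $y$. For every $s$ we have $\int(j_1+j_2)(x,s-x)\,dx=\sup\sigma-\inf\sigma$. So (\ref{eq:first}) with $\theta=(x+y)/2$ shows that $\sigma$ is bounded. The constant $\sigma(x+1,y+1)-\sigma(x,y)$ is therefore zero. By periodicity and monotonicity, $\sigma$ tends uniformly to its supremum as $y-x\to\infty$, and to its infimum as $y-x\to-\infty$.

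Hence $(\tau,\sigma)$ is a proper map from $\cC$ to $(\R/\Z)\times(\inf\sigma,\sup\sigma)$. Its Jacobian is $ap+bp=p>0$, so it is onto. It is injective, because $\tau$ separates points of $\R^2$ that are comparable in the coordinatewise order and $\sigma$ separates the others. Comparing areas gives $\sup\sigma-\inf\sigma=1$, and we normalize $\inf\sigma=0$.
\end{proof}

We now express total positivity in the coordinates $(\tau,\sigma)$.

\begin{lemma}\label{lem:curv}
Regard $k=\tau_x\tau_y/(abp)$ as a function of $(\tau,\sigma)$. Then
$$ab\,k_{\tau\tau}-(1/k)_{\sigma\sigma}=\frac{(\log p)_{xy}}{p}\ \ge\ 0 .$$
\end{lemma}

\begin{proof}
Put $q=1/k$ and $r=q_\tau/q$. By (\ref{eq:conj}), $\partial_x=e^UA$ and $\partial_y=e^VB$, where
$$A=\partial_\tau-(q/a)\partial_\sigma,\qquad B=\partial_\tau+(q/b)\partial_\sigma .$$
We have $[A,B]=(q_\tau/ab)\partial_\sigma=r(B-A)$. Since $\partial_x$ and $\partial_y$ commute, $AV=BU=-r$, and so $e^{-U-V}\partial_x\partial_y=AB-rB=BA-rA$. Apply this operator to $\log p=U+V+\log q-\log(ab)$, using $B\log q=r+q_\sigma/b$:
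\begin{align*}
e^{-U-V}(\log p)_{xy}&=(r^2-Ar)+(r^2-Br)+\Big(Ar-r^2+\frac{Aq_\sigma-rq_\sigma}b\Big)\\
&=r^2-r_\tau-\frac{qq_{\sigma\sigma}}{ab}.
\end{align*}
The second line uses $q_{\sigma\tau}=(rq)_\sigma$. Finally, $r^2-r_\tau=qk_{\tau\tau}$ and $qe^{U+V}=abp$.
\end{proof}

\begin{proposition}\label{prop:convex}
For a periodic kernel, $\Lambda(a)+h(a)/2$ is convex on $(0,1)$. Consequently $\Lambda(a)\le-h(a)/2$.
\end{proposition}

\begin{proof}
Fix $a$ and a small $\delta>0$, and work first on the strip $\delta\le\sigma\le1-\delta$. Let $m$ solve $m_{\sigma\sigma}=-k$ and vanish on both edges, and put $\psi=-m_\sigma$. Then $m\ge0$, $\psi_\sigma=k$, and $\psi(\tau,\delta)<0<\psi(\tau,1-\delta)$. Integrating by parts, with periodicity in $\tau$,
$$\iint mk_{\tau\tau}=-\iint\psi_\tau^2,\qquad
\iint m(1/k)_{\sigma\sigma}=\int\Big[\frac\psi k\Big]_{\delta}^{1-\delta}d\tau-(1-2\delta)\ge-1 .$$
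By Lemma \ref{lem:curv}, $E(\sigma)=\int\psi_\tau^2\,d\tau$ has integral at most $1/(ab)$ over $[\delta,1-\delta]$.

We can therefore choose $s_0\in[\delta,\sqrt\delta]$ and $s_1\in[1-\sqrt\delta,1-\delta]$ such that $s_0E(s_0)$ and $(1-s_1)E(s_1)$ are at most $2/(ab\log(1/\delta))$. Redefine $\psi$ to equal $\psi(\tau,s_0)$ for $\sigma<s_0$ and $\psi(\tau,s_1)$ for $\sigma>s_1$. On the whole cylinder we now have
\begin{equation}\label{eq:test}
\psi_\sigma=k\,1_{[s_0,s_1]},\qquad ab\iint\psi_\tau^2\le1+\frac4{\log(1/\delta)} .
\end{equation}

The derivatives of $\tau+\epsilon\psi$ in $x$ and $y$ are $\tau_x(1+\epsilon A\psi)$ and $\tau_y(1+\epsilon B\psi)$. As $A\psi$ and $B\psi$ are bounded, this function lies in $\cA$ for small $|\epsilon|$. Moreover,
$$aA\psi+bB\psi=\psi_\tau,\quad (B-A)\psi=\frac{\psi_\sigma}{abk},\quad a(A\psi)^2+b(B\psi)^2=\psi_\tau^2+\frac{\psi_\sigma^2}{abk^2}.$$
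Expanding the logarithms in $L_{a-2\epsilon}(\tau+\epsilon\psi)$ gives
$$\Lambda(a-2\epsilon)\ge\Lambda(a)+2\epsilon\int_{\cC}p(V-U)
+\epsilon^2\Big(\frac{3(s_1-s_0)}{2ab}-\frac12\iint\psi_\tau^2\Big)+O(|\epsilon|^3).$$
Add the inequalities for $\epsilon$ and $-\epsilon$, then let $\epsilon\to0$ and $\delta\to0$ in that order. By (\ref{eq:test}),
$$\liminf_{s\to0}\frac{\Lambda(a+s)+\Lambda(a-s)-2\Lambda(a)}{s^2}\ge\frac1{2ab}=-\frac{h''(a)}2 .$$
The function $\Lambda$ is continuous, being a finite-valued supremum of affine functions. Hence $\Lambda+h/2$ is convex. It is at most $h/2$, which tends to zero at both ends of $(0,1)$, so it is nowhere positive.
\end{proof}

To leave the periodic setting, let $c$ be a density on $(0,1)^2$ with uniform marginals that satisfies Condition \ref{cond:tp}. The block diagonal function $\sum_{i\in\Z}c(x-i,y-i)$ satisfies the same inequality. Convolve it in each variable with the logistic density of scale $t$, and call the result $p^t$. The logistic density is log-concave, and each of its derivatives is bounded by a multiple of itself. So $p^t$ is a periodic kernel, and $p^t\to c$ in $L^1(\cC)$ as $t\to0$.

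\begin{lemma}\label{lem:copula}
If $\tau:(0,1)^2\to[0,1]$ is increasing, and $\log\tau_x$ and $\log\tau_y$ have $c$-integrable negative parts, then
$$\exp\Big(2\int c\log\tau_x\Big)+\exp\Big(2\int c\log\tau_y\Big)\le1 .$$
\end{lemma}

\begin{proof}
Extend $\tau$ increasingly to $[0,1]^2$ with $\tau(0,0)=0$ and $\tau(1,1)=1$. Let $\langle x\rangle$ be the point of $[0,1]$ nearest to $x$. Then
$$\bar\tau(x,y)=\sum_{i\in\Z}\big(\tau(\langle x-i\rangle,\langle y-i\rangle)-1_{i<0}\big)$$
is a member of $\cA$ extending $\tau$. Apply Proposition \ref{prop:convex} to $p^t$ and to $(1-\epsilon)\bar\tau+\epsilon(x+y)/2$, whose derivatives are at least $\epsilon/2$. Let $t\to0$ using Fatou's lemma, and then let $\epsilon\to0$. This gives
$$a\int c\log\tau_x+b\int c\log\tau_y\le-h(a)/2 .$$
Choose $a,b$ proportional to the two terms in the statement.
\end{proof}

\begin{theorem}[Nonlinear Entropy Power Inequality]\label{thm:main}
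Let $(X,Y)$ satisfy Condition \ref{cond:tp}, and let $F$ be increasing on a product of intervals containing $(X,Y)$. Suppose that $X$, $Y$ and $F(X,Y)$ have densities of finite entropy, and that $\log F_x(X,Y)$ and $\log F_y(X,Y)$ are integrable. Then (\ref{eq:main}) holds.
\end{theorem}

\begin{proof}
Let $Q_X,Q_Y$ be the quantile functions, and let $G$ be the distribution function of $F(X,Y)$. The copula density
$$c(u,v)=\frac{p(Q_X(u),Q_Y(v))}{p_X(Q_X(u))\,p_Y(Q_Y(v))}$$
inherits Condition \ref{cond:tp}. Put $\tau(u,v)=G(F(Q_X(u),Q_Y(v)))$. Each factor in the chain rule exists almost surely, and $Q_X'=1/p_X(Q_X)$. Hence
$$\int c\log\tau_u=-H(F(X,Y))+\E\log F_x(X,Y)+H(X),$$
and similarly for $\tau_v$. Now apply Lemma \ref{lem:copula}.
\end{proof}

Taking $G$ instead to be the normal distribution function with the mean and variance of $F(X,Y)$ gives the \emph{variance form} of (\ref{eq:main}), with $\var F(X,Y)$ on the left. This needs no assumption on $H(F(X,Y))$, and only the negative parts of $\log F_x,\log F_y$ need be integrable.

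The level curves of $\sigma$ give the dual statement. The duality is a continuous analogue of the entropy splitting between chains and antichains in \cite{cklms}. Recall that a law on $\R^2$ is \emph{comonotone} if its support is totally ordered, that is, lies on an increasing curve.

\begin{theorem}\label{thm:curves}
Let $(X,Y)$ satisfy Condition \ref{cond:tp} and let $0<\lambda<1$. On an extended probability space there is a random element $\Gamma$, conditional on which $(X,Y)$ is comonotone, with
$$I(X;\Gamma)\le\frac12\log\frac1\lambda,\qquad I(Y;\Gamma)\le\frac12\log\frac1{1-\lambda}.$$
\end{theorem}

\begin{proof}
We may assume that $(X,Y)$ has the copula density $c$. The measures $\mu$ on $[0,1]^2$ with mass at most $1$ and totally ordered support form a weakly compact set $\mathcal M$. Let $D_i(\mu)=\int u\log u$ if the $i$th marginal has density $u$, and $D_i(\mu)=\infty$ if it has none. Both functionals are lower semicontinuous and bounded below.

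Let $\Pi$ be the compact convex set of laws $\pi$ on $\mathcal M$ with barycentre $c$. Each $\pi\in\Pi$ is carried by probability measures. It defines a $\Gamma$ whose two mutual informations are $\int D_1\,d\pi$ and $\int D_2\,d\pi$.

Fix $a$, and apply Lemma \ref{lem:opt} to $p^t$. Each curve $\{\sigma=s\}$ in $\R^2$ is increasing, and along it $d\tau=(\tau_x/a)\,dx=(\tau_y/b)\,dy$. Let $\mu_s\in\mathcal M$ be the measure $d\tau$ on the part of this curve in $[0,1]^2$. Then $\int_0^1\mu_s\,ds$ has density $p^t$ on the square, and
$$\int_0^1D_1(\mu_s)\,ds=\int_{[0,1]^2}p^t\log(\tau_x/a).$$
The rest of $\cC$ has $p^t$-mass $\epsilon_t\to0$. Since $\int_{\cC}ap^t/\tau_x=\int_{\cC}\sigma_y=1$, Jensen's inequality bounds the integral of $p^t\log(\tau_x/a)$ over that part below by $\epsilon_t\log\epsilon_t$. The same holds for $y$. By Proposition \ref{prop:convex},
$$\int_0^1(aD_1+bD_2)(\mu_s)\,ds\le\Lambda(a)+h(a)-\epsilon_t\log\epsilon_t\le h(a)/2+o(1).$$
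A limit point of the laws of $\mu_s$, with $s$ uniform, is thus a $\pi\in\Pi$ with
\begin{equation}\label{eq:sep}
\int(aD_1+bD_2)\,d\pi\le\frac{h(a)}2\le\frac a2\log\frac1\lambda+\frac b2\log\frac1{1-\lambda}.
\end{equation}
The points that dominate $(\int D_1\,d\pi,\int D_2\,d\pi)$ for some $\pi\in\Pi$ form a closed convex subset of $[0,\infty)^2$. If the pair of bounds in the theorem lay outside it, a functional with positive coefficients $a,b$ would strictly separate them. This contradicts (\ref{eq:sep}).
\end{proof}

Neither bound in Theorem \ref{thm:curves} can be lowered while keeping the other. Indeed, quantile functions add under a comonotone law, and a density with quantile function $Q$ has entropy $\int_0^1\log Q'$. So concavity of the logarithm gives
$$H(\sqrt\lambda X+\sqrt{1-\lambda}\,Y)\ge\lambda H(X|\Gamma)+(1-\lambda)H(Y|\Gamma)+h(\lambda)/2 .$$
For independent standard normals this forces $\lambda I(X;\Gamma)+(1-\lambda)I(Y;\Gamma)\ge h(\lambda)/2$. The same display shows that any pair with the decompositions of Theorem \ref{thm:curves} obeys Shannon's inequality.

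Theorem \ref{thm:main} is sharp at every level of dependence.

\begin{example}
Partition $(0,1)$ into finitely many intervals $(s_i,s_i+l_i)$, and let $J=i$ with probability $l_i$. For standard normals $Z_1,Z_2$, independent of each other and of $J$, put
$$X=s_J+l_J\Phi(Z_1),\quad Y=s_J+l_J\Phi(Z_2),\quad F=s_J+l_J\Phi(\sqrt aZ_1+\sqrt bZ_2).$$
Condition \ref{cond:tp} holds, $F$ extends to an increasing function of $(X,Y)$, and all three variables are uniform. Since $F_x=\sqrt a\,\varphi(\sqrt aZ_1+\sqrt bZ_2)/\varphi(Z_1)$, the weights in (\ref{eq:main}) are $a$ and $b$, and equality holds. Here $I(X;Y)=-\sum l_i\log l_i$ is arbitrary. Increasing changes of variable give any marginals of finite entropy.
\end{example}

Nonlinear $F$ are useful even for sums, since they arise when further summands are averaged out.

\begin{proposition}\label{prop:blocks}
Let $(X_1,\dots,X_n)$ have a density that is positive on a product of open intervals and zero elsewhere, and put $S=\sum X_i$. Divide the variables into consecutive blocks of size one or two, and let $\cF_i$ denote the blocks before that of $X_i$. Suppose that, conditional on the earlier blocks, each block of size two satisfies Condition \ref{cond:tp}, and the sum of the later variables is stochastically increasing in each block. If the entropies below are finite, then
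$$N(S)\ge\sum_{i=1}^nN(X_i|\cF_i).$$
\end{proposition}

\begin{proof}
Let $T$ be the increasing map for which $T(S)$ is standard normal. Then $\Theta=\log T'(S)$ satisfies $e^{2\E\Theta}=1/N(S)$.

Fix a block and the values of the earlier variables. Let $M(x)$ be the conditional expectation of $T(S)$ when the block equals $x$. Stochastic monotonicity gives
$$M(x+\epsilon e_i)-M(x)\ge\E(T(S+\epsilon)-T(S)\,|\,x).$$
So $M$ is increasing. By Fatou's lemma and Jensen's inequality, its partial derivatives are at least $\exp\E(\Theta|x)$.

Apply the variance form of (\ref{eq:main}) to $M$. Its one-variable version holds by the same argument, since $\int_0^1\log\tau'\le0$ for increasing $\tau$ with values in $[0,1]$. Averaging over the earlier variables and using Jensen's inequality again, the expected conditional variance of $M$ is at least the sum of $N(X_i|\cF_i)/N(S)$ over the block. Over all blocks these expected variances add up to $\var\,T(S)=1$.
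\end{proof}

The hypotheses hold, in any order of the variables, for a log-supermodular density that is continuous and positive on a compact box \cite{karlin}. For three such variables we obtain
$$N(X_1+X_2+X_3)\ge N(X_1)+N(X_2)+N(X_3|X_1,X_2),$$
whereas \cite{mmr} conditions every term on both other variables. With two blocks of size one, we see that if $Y$ is merely stochastically increasing in $X$ (with density and entropies as in the proposition) then
\begin{equation}\label{eq:si}
N(X+Y)\ge N(X)+N(Y|X).
\end{equation}
Our last result shows that no better bound in terms of $H(X)$, $H(Y)$ and $H(X,Y)$ can replace (\ref{eq:cepi}) under Condition \ref{cond:score}. The same is true of (\ref{eq:si}), with $N(X)\ge N(Y)$, even if each variable is stochastically increasing in the other.

\begin{theorem}\label{thm:sharp}
Let $\alpha\ge\beta>0$ and $I>0$. There are sequences of pairs with smooth positive densities, centred normal marginals of variances $\alpha^2$ and $\beta^2$, and $I(X;Y)\to I$, which satisfy Condition \ref{cond:score} and have either one of the following properties.
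\begin{enumerate}
\item[(i)] $N(X+Y)\to e^{-2I}(\alpha^2+\beta^2)$.
\item[(ii)] Each variable is stochastically increasing in the other, and\\ $N(X+Y)\to\alpha^2+e^{-2I}\beta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi_r,\Phi_r$ be the standard bivariate normal density and distribution function with correlation $r\in[0,1)$. Take a smooth positive $1$-periodic $w$ with mean $1$, a periodic $\Omega\ge0$ with $\Omega''=w-1$, and a smooth compactly supported $\chi:\R^2\to[0,1]$. Writing $s=\alpha u+\beta v$, set
$$G(u,v)=\Phi_r(u,v)+\frac{\chi(u,v)\varphi_r(u,v)}{\nu^2\alpha\beta}\,\Omega(\nu s).$$
As $\nu\to\infty$,
\begin{equation}\label{eq:stripes}
G_{uv}=\varphi_r\,\big(1+\chi\,(w(\nu s)-1)\big)+O(1/\nu),
\end{equation}
with a uniform error that vanishes off the support of $\chi$. For large $\nu$, $G$ is therefore a distribution function with positive density and standard normal marginals. We take it as the law of $(X/\alpha,Y/\beta)$. Since $G\ge\Phi_r$, the covariance is non-negative. Normal scores are linear, so Condition \ref{cond:score} follows.

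Stochastic monotonicity of $Y$ in $X$ means that $G_u/\varphi(u)$ is non-increasing in $u$, that is, $G_{uu}+uG_u\le0$. With an error of the same kind,
$$G_{uu}+uG_u=\varphi_r\,\big(-r+(\alpha/\beta)\chi\,(w(\nu s)-1)\big)+O(1/\nu).$$
So it holds for large $\nu$ if $r>0$ and $\max w<1+r\beta/\alpha$. The symmetric calculation shows that $X$ is then also stochastically increasing in $Y$.

Let $\gamma$ be the density of $s$ under $\varphi_r$, and let $\bar\chi(s)$ be the conditional mean of $\chi$ given $s$. By (\ref{eq:stripes}), $X+Y$ has density $\gamma(s)(1+\bar\chi(s)(w(\nu s)-1))$, up to a compactly supported error $O(1/\nu)$. Let $\nu\to\infty$, averaging over the periods of $w$, and then let $\chi\uparrow1$. Both $H(X,Y)$ and $H(X+Y)$ tend to their unperturbed values minus $D=\int_0^1w\log w$. Hence
$$e^{-2I(X;Y)}\to e^{-2D}(1-r^2),\qquad N(X+Y)\to e^{-2D}(\alpha^2+\beta^2+2r\alpha\beta).$$
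For (i), take $r=0$ and $D=I$. For (ii), let $w$ approach a function with values $0$ and $1+r\beta/\alpha$, so that $e^D\to1+r\beta/\alpha$. Choose $r\in(0,1)$ with $e^{-2I}=\alpha^2(1-r^2)/(\alpha+r\beta)^2$. The limit of $N(X+Y)$ is then
$$\frac{\alpha^2\big((\alpha+r\beta)^2+\beta^2(1-r^2)\big)}{(\alpha+r\beta)^2}=\alpha^2+e^{-2I}\beta^2 .$$
\end{proof}

The pairs in (ii) eventually violate Shannon's inequality. So Theorems \ref{thm:main} and \ref{thm:curves} both fail if Condition \ref{cond:tp} is weakened to stochastic monotonicity in both directions.

Nor can the conditioning be dropped for the log-supermodular vector summands of \cite{mmr}. Take independent pairs $(U_1,V_1)$ and $(U_2,V_2)$ with density $\varphi_r$, $r>0$, and put $X=(U_1,U_2)$, $Y=(V_2,V_1)$. Then $X$ and $Y$ are standard normal in $\R^2$, while $H(X+Y)\to-\infty$ as $r\to1$.

For three or more real variables with a log-supermodular density, we do not know whether the conditioning in Proposition \ref{prop:blocks} can be removed altogether. Our construction of $\psi$ uses the fact that the level sets of $\tau$ are one-dimensional.

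\end{document}
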